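\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{Consistency of Regular Decomposition: a short proof by degree profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reittu, Bazs\'o and Norros showed that the minimum description length (MDL) principle identifies the blocks of a dense stochastic block model. We derive their theorem from two short estimates, which cover binary and Poissonian data at once. First, a partition that mixes true blocks is improved by cutting it along them. This is a deterministic consequence of the concentration of degrees. Second, the gain from subdividing true blocks is controlled by the ordinary Chernoff bound. In a separate complement we show that the logarithmic improvement which the theorem allows for refinements does not occur.
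\end{abstract}

\tableofcontents

\section{Introduction}

A large graph can be compressed by grouping its nodes into blocks, recording how many edges join each pair of blocks, and then specifying where these edges lie. The MDL principle \cite{grunwald} selects the grouping with the shortest description. Reittu, Bazs\'o and Norros \cite{RBN} call this method Regular Decomposition. Their main theorem concerns data drawn from a dense stochastic block model with $k$ blocks. It says that the true partition $\xi$ beats all other partitions with at most $k$ blocks, and all other partitions with blocks of linear size, and that a refinement of $\xi$ with boundedly many blocks gains at most $O(\log n)$ on $n$ nodes.

The proof in \cite{RBN} has three main parts. Partitions near $\xi$ are treated by expanding the change in code length when one node moves. Partitions far from $\xi$ are treated by $\epsilon$-regularity. Refinements of $\xi$ are treated by a stochastic domination, proved by induction from the rate function of the hypergeometric distribution. Poissonian data require further lemmas.

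This paper makes three contributions. (i) One argument, Proposition~\ref{cutprop}, replaces both the near and the far analysis. Its starting point is that averaging the data over \emph{any} refinement of $\xi$ nearly preserves the degree of every node into every true block. (ii) The hypergeometric analysis is removed. The cruder Proposition~\ref{refprop} suffices, because a set of node pairs that is split has at least two pieces. (iii) With one more argument, we answer the question left open in \cite{RBN} whether a refinement can gain anything.

Sections \ref{defsec} and \ref{codesec} define the model and the code and state the theorem. The proof consists of Section~\ref{proofsec} and the four standard facts in Appendix~\ref{appsec}. Section~\ref{extrasec} contains contribution (iii) and is not used elsewhere.

\subsection{Related work}

The closest work is \cite{RBN}, together with the same authors' later article \cite{NRB} on identification among partitions with blocks of linear size. Our comparisons refer to the text of \cite{RBN}. We assume none of its results, but we keep three of its ideas: comparing a partition with its common refinement with $\xi$, using the Chernoff bound in the form \eqref{chernoff}, and cancelling the number of refinements against the cost of encoding the memberships.

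For a known number of blocks, exact recovery by maximum likelihood was studied by Bickel and Chen \cite{BC} and by Cerqueira and Leonardi \cite{CL}. Their proofs also separate far partitions from near ones. The choice of the number of blocks is treated by Wang and Bickel \cite{WB}, who reduce overfitted labellings to refinements, and recently by Cerqueira, Leonardi and Matias \cite{CLM}, who use the method of types. These papers allow sparse graphs, but their criteria differ from the code considered here.

The ingredients of Proposition~\ref{cutprop} have precedents. Choi, Wolfe and Airoldi \cite{CWA} bound the number of misclassified nodes by a refinement argument for the expected likelihood. Degree profiles are central in the work of Abbe and Sandon \cite{AS}. Counting the rows that lie far from their centres is a standard step in spectral clustering \cite{RCY,LR}. Here that count is applied to the profiles of two averaged versions of the observed matrix, so that no fluctuation of the likelihood has to be estimated.

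\section{Basic definitions}\label{defsec}

\subsection{Binary and Poissonian block models}

\begin{definition}\label{modeldef}
Fix positive numbers $\gamma_1,\dots,\gamma_k$ with sum $1$ and a symmetric $k\times k$ matrix $(d_{ij})$ with distinct rows. Let $\xi=\{A_1,\dots,A_k\}$ be a partition of a set $V$ of $n$ nodes, with $|A_i|/n\to\gamma_i$ as $n\to\infty$. The data form a symmetric matrix $X=(X_{vw})$ with zero diagonal and independent entries above the diagonal. For distinct $v\in A_i$ and $w\in A_j$, the entry $X_{vw}$ has mean $d_{ij}$. It is Bernoulli in the \emph{binary model}, where $d_{ij}\in[0,1]$, and Poisson in the \emph{Poissonian model}, where $d_{ij}\in[0,\infty)$.
\end{definition}

We call the mean $0$, and in the binary model also the mean $1$, \emph{degenerate}. Such means are allowed throughout. Logarithms are natural, and \emph{with high probability} means with probability tending to $1$ as $n\to\infty$.

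\subsection{Partitions and cells}

A partition $\eta$ of $V$ has $|\eta|$ non-empty blocks. Two blocks $B,B'\in\eta$, possibly equal, define a \emph{cell} of $\eta$: the set of pairs $\{v,w\}$ with $v\in B$, $w\in B'$ and $v\ne w$. The empty cell inside a singleton is ignored. The \emph{count} and the \emph{average} of a non-empty set $c$ of pairs are
\[
e_c=\sum_{\{v,w\}\in c}X_{vw},\qquad x_c=e_c/|c|.
\]
The entropy of $\eta$ is $H(\eta)=\sum_{B\in\eta}\frac{|B|}{n}\log\frac{n}{|B|}$. If $\zeta$ refines $\eta$, then
\begin{equation}\label{chain}
nH(\zeta)-nH(\eta)=\sum_{B\in\eta}\ \sum_{S\in\zeta,\ S\subseteq B}|S|\log\frac{|B|}{|S|}.
\end{equation}
We write $\eta\vee\xi$ for the partition into the non-empty sets $B\cap A_i$, $B\in\eta$.

\section{The MDL approach to block models}\label{codesec}

\subsection{The block model code}

Put $h(x)=-x\log x-(1-x)\log(1-x)$ in the binary model and $h(x)=-x\log x$ in the Poissonian model. Let $\ell(t)\ge0$ be the cost of encoding an integer $t\ge0$. We assume only that $\ell(0)=0$ and $\ell(t)/\log t\to1$ as $t\to\infty$. This covers both choices used in \cite{RBN}: Rissanen's $l^*(t)$, and $\log t$ with a zero count costing nothing.

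\begin{definition}
The \emph{code length} of $X$ with respect to $\eta$ is
\[
L(\eta)=K(\eta)+nH(\eta)+F(\eta),
\]
where, with $c$ running over the cells of $\eta$,
\[
K(\eta)=\sum_{B\in\eta}\ell(|B|)+\sum_c\ell(e_c),\qquad F(\eta)=\sum_c|c|\,h(x_c).
\]
\end{definition}

In the notation of \cite{RBN}, the three terms are $L_1+L_2$, $L_3$ and $L_4+L_5$. We omit the Poissonian term $L_0$, which is the same for all partitions.

\subsection{Identification of the block structure}

\begin{thm}[Reittu, Bazs\'o and Norros]\label{mainthm}
Fix an integer $m\ge k$ and $\epsilon\in(0,\min_i\gamma_i)$. In both models of Definition~\ref{modeldef}, with high probability:
\begin{enumerate}
\item $L(\eta)>L(\xi)$ for every partition $\eta\ne\xi$ with $|\eta|\le k$;
\item $L(\eta)>L(\xi)$ for every partition $\eta\ne\xi$ all of whose blocks have more than $\epsilon n$ nodes;
\item $L(\eta)\ge L(\xi)-4m^2\log n$ for every refinement $\eta$ of $\xi$ with $|\eta|\le m$.
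\end{enumerate}
\end{thm}

Claims 1 and 3 are proved in Corollary~\ref{firstcor}, and claim 2 in Corollary~\ref{secondcor}. The first corollary gives more: among partitions with at most $m$ blocks, every one that does not refine $\xi$ loses at least a constant times $n$.

\section{Proof of Theorem \ref{mainthm}}\label{proofsec}

Throughout, $n$ is large. Error terms may depend on the model, $\ell$, $m$ and $\epsilon$, but not on the partition. If a non-empty set $c$ of pairs lies in one cell of $\xi$, its entries have a common mean $d_c$, and we put
\[
W_c=|c|\,D(x_c\|d_c).
\]
Here $D$ is the Kullback--Leibler divergence, recalled in Appendix~\ref{appsec}.

\begin{lem}\label{typlem}
With high probability $X$ is \emph{typical}, in the following sense:
\begin{enumerate}
\item[\rm(T1)] all entries are at most $\sqrt n$, and those with a degenerate mean equal it;
\item[\rm(T2)] $\bigl|\sum_{w\in A_j}X_{vw}-d_{ij}|A_j|\bigr|\le n^{2/3}$ for all $i,j$ and all $v\in A_i$;
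\item[\rm(T3)] $\bigl|e_c-d_c|c|\bigr|\le n^{5/3}$ for every cell $c$ of every refinement of $\xi$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{hellinger}, $W_c<t$ implies $|\sqrt{e_c}-\sqrt{d_c|c|}|<\sqrt t$, and hence $\bigl|e_c-d_c|c|\bigr|\le t+2\sqrt{td_c|c|}$. Now use \eqref{chernoff} and a union bound. Take $t=3\log n$ for the $O(n^2)$ single pairs and stars in (T1) and (T2), and $t=2n$ for the at most $4^n$ cells in (T3).
\end{proof}

For typical $X$ every count is at most $n^3$. Thus $0\le K(\eta)=O(\log n)$ when $|\eta|$ is bounded.

\begin{proposition}\label{cutprop}
There is $\kappa>0$ such that, for each fixed $m$, all large $n$ and all typical $X$, every partition $\eta$ with $|\eta|\le m$ that does not refine $\xi$ satisfies
\[
L(\eta)\ge L(\eta\vee\xi)+\kappa n.
\]
\end{proposition}

\begin{proof}
Define the \emph{profile} $\rho(a)\in\mathbb R^k$ of a vector $a\in[0,\infty)^V$ by $\rho(a)_j=\bigl(\frac1n\sum_{w\in A_j}a_w\bigr)^{1/2}$. The triangle inequality in each Euclidean space $\mathbb R^{A_j}$ gives
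\begin{equation}\label{contract}
n\,\|\rho(a)-\rho(a')\|^2\le\sum_{w\in V}\Bigl(\sqrt{a_w}-\sqrt{a'_w}\Bigr)^2.
\end{equation}
The points $p_i=(\sqrt{\gamma_jd_{ij}})_{j=1}^k$ are distinct, because the rows of $(d_{ij})$ are. Choose $\delta>0$ so that their mutual distances exceed $5\delta$.

Let $\zeta=\eta\vee\xi$. Form $X^\eta$ from $X$ by replacing each off-diagonal entry by the average of its cell in $\eta$, and let $\rho^\eta_v$ be the profile of row $v$ of $X^\eta$. Define $X^\zeta$ and $\rho^\zeta_v$ in the same way. Call $v$ \emph{bad} if $\|\rho^\eta_v-\rho^\zeta_v\|>\delta$ and \emph{good} otherwise, and let $b$ be the number of bad nodes. Apply \eqref{split} to each cell $C$ of $\eta$ with $y=x_C$, and then use \eqref{hellinger} and \eqref{contract}:
\begin{equation}\label{Fgain}
F(\eta)-F(\zeta)=\sum_{\{v,w\}}D(X^\zeta_{vw}\|X^\eta_{vw})
\ge\frac n2\sum_v\|\rho^\eta_v-\rho^\zeta_v\|^2\ge\frac{\delta^2}{2}\,nb.
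\end{equation}

We claim that good nodes in the same block of $\eta$ lie in the same block of $\xi$. If $v\in S\in\zeta$, then for every $T\in\zeta$, including $T=S$,
\[
\sum_{w\in T}X^\zeta_{vw}=\frac1{|S|}\sum_{u\in S}\sum_{w\in T}X_{uw}.
\]
Each $A_j$ is a union of such sets $T$, and $S$ lies in a single block of $\xi$. So (T2) gives $\|\rho^\zeta_v-p_i\|\le\delta$ for all $v\in A_i$. Next, if $u$ and $v$ share a block of $\eta$, their rows in $X^\eta$ agree outside columns $u$ and $v$. By \eqref{contract} and (T1), $\|\rho^\eta_u-\rho^\eta_v\|^2\le2X^\eta_{uv}/n\le\delta^2$. If moreover $u\in A_i$ and $v\in A_j$ are good, then each step of the chain
\[
p_i,\quad\rho^\zeta_u,\quad\rho^\eta_u,\quad\rho^\eta_v,\quad\rho^\zeta_v,\quad p_j
\]
has length at most $\delta$. Hence $i=j$, as claimed.

Since $\eta$ does not refine $\xi$, the claim shows that $b\ge1$. It also bounds the sum in \eqref{chain}. In a block $B\in\eta$, at most one piece $S\in\zeta$ contains good nodes. That piece contributes $|S|\log(|B|/|S|)\le|B|-|S|$, which is at most the number of bad nodes in $B$. All other pieces consist of bad nodes and contribute at most $\log n$ per node. Thus $nH(\zeta)-nH(\eta)\le b(1+\log n)$, and \eqref{Fgain} yields
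\[
L(\eta)-L(\zeta)\ge b\Bigl(\frac{\delta^2}{2}n-1-\log n\Bigr)-K(\zeta)\ge\frac{\delta^2}{4}n.\qedhere
\]
\end{proof}

Now let $\eta$ be a refinement of $\xi$, and put $\Delta(\eta)=nH(\eta)-nH(\xi)\ge0$. Call a cell $C$ of $\xi$ \emph{split} if $d_C>0$ and $C$ contains at least two cells of $\eta$. Let $s(\eta)$ be the total number of cells of $\eta$ inside split cells.

\begin{proposition}\label{refprop}
Fix $m$. With high probability, every refinement $\eta\ne\xi$ of $\xi$ with $|\eta|\le m$ satisfies
\begin{equation}\label{refbound}
F(\xi)-F(\eta)<\Delta(\eta)+\bigl(|\eta|-k+s(\eta)-\tfrac12\bigr)\log n.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\eta$, write $s=s(\eta)$, and let $z$ be the right side of \eqref{refbound}. Then $s<z=O(n)$. Almost surely, only split cells contribute to the left side, so we may assume $s\ge1$. Applying \eqref{split} to each split cell $C$ with $y=d_C$, and dropping the subtracted term, gives
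\[
F(\xi)-F(\eta)\le\sum_cW_c.
\]
The sum has $s$ independent terms. If it is at least $z$, then $\sum_c\lfloor W_c\rfloor\ge\lceil z-s\rceil$, so there are integers $0\le t_c\le W_c$ with sum $\lceil z-s\rceil$. At most $(z+1)^{s-1}$ lists of $s$ non-negative integers have this sum. By \eqref{chernoff}, the probability that \eqref{refbound} fails for $\eta$ is therefore at most
\[
(z+1)^{s-1}\,2^s\,e^{s-z}=O(n^{-1/2})\,n^{k-|\eta|}\,e^{-\Delta(\eta)}.
\]
For refinements with $r$ blocks, the block sizes within $A_1,\dots,A_k$ can be chosen in $O(n^{r-k})$ ways. Each choice determines $\Delta(\eta)$ and, by \eqref{chain} and \eqref{multi}, is realized by at most $e^{\Delta(\eta)}$ refinements. Summing over $r\le m$, the total failure probability is $O(n^{-1/2})$.
\end{proof}

\begin{corollary}\label{firstcor}
Fix $m\ge k$. With high probability, claims 1 and 3 hold, and $L(\eta)\ge L(\xi)+\kappa n/2$ for every $\eta$ with $|\eta|\le m$ that does not refine $\xi$.
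\end{corollary}

\begin{proof}
By (T3), $K(\xi)\le(k+k(k+1)+o(1))\log n$. Since $K(\eta)\ge0$ and $s(\eta)\le m^2$, Proposition~\ref{refprop} gives, for refinements with at most $m$ blocks,
\[
L(\xi)-L(\eta)\le\bigl(k(k+1)+m+m^2\bigr)\log n\le4m^2\log n.
\]
This is claim 3. If $\eta$ does not refine $\xi$, apply claim 3 to $\eta\vee\xi$, with $mk$ in place of $m$. Proposition~\ref{cutprop} then gives $L(\eta)\ge L(\xi)+\kappa n-O(\log n)$. Claim 1 follows, because the only refinement of $\xi$ with at most $k$ blocks is $\xi$ itself.
\end{proof}

\begin{corollary}\label{secondcor}
Claim 2 holds with high probability.
\end{corollary}

\begin{proof}
The partitions in question have at most $1/\epsilon$ blocks, so by Corollary~\ref{firstcor} we need only consider refinements $\eta\ne\xi$. In both $K(\eta)$ and $K(\xi)$, each block costs $(1+o(1))\log n$. By (T3), each cell with positive mean has a count of order $n^2$ and costs $(2+o(1))\log n$. The other cells cost nothing. At most $s(\eta)/2$ cells of $\xi$ are split, so $\eta$ has at least $s(\eta)/2$ more cells with positive mean than $\xi$ has. Hence
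\[
K(\eta)-K(\xi)\ge\bigl(|\eta|-k+s(\eta)-o(1)\bigr)\log n,
\]
and \eqref{refbound} gives $L(\eta)-L(\xi)\ge(\frac12-o(1))\log n>0$.
\end{proof}

This completes the proof of Theorem~\ref{mainthm}.

\section{A complement: refinements with small blocks}\label{extrasec}

Claim 3 leaves room for a refinement with some very small blocks to beat $\xi$. We exclude this by Markov's inequality for a mixture of likelihood ratios, a device known in MDL theory as Barron's no-hypercompression inequality \cite{grunwald}.

\begin{thm}
Fix $m\ge k$. In both models, with high probability, $L(\eta)>L(\xi)$ for every partition $\eta\ne\xi$ with $|\eta|\le m$.
\end{thm}

\begin{proof}
By Corollary~\ref{firstcor}, it suffices to consider refinements $\eta\ne\xi$. Add to the definition of typicality that $\bigl|e_C-d_C|C|\bigr|\le n\log\log n$ for each cell $C$ of $\xi$. This holds with high probability by Chebyshev's inequality.

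In each $A_i$ choose a largest block of $\eta$, breaking ties by a fixed rule. Call these $k$ blocks, and the cells defined by pairs of them, \emph{major}. All other blocks and cells are \emph{minor}. Each cell of $\xi$ contains exactly one major cell, and that cell has order $n^2$ pairs. Let $\theta$ consist of $\eta$ and the counts of its minor cells, and put
\[
\pi(\theta)=e^{-\Delta(\eta)}\prod_{B\text{ minor}}\frac1{|B|}\prod_{c\text{ minor}}\frac1{1+e_c}.
\]
For typical $X$, the major blocks and cells together cost $K(\xi)+o(\log n)$, by (T1) and (T3). Also $\ell(t)=\log(1+t)+o(\log n)$ uniformly for $t\le n^3$. Therefore
\begin{equation}\label{weight}
L(\xi)-L(\eta)=\log\pi(\theta)+F(\xi)-F(\eta)+o(\log n).
\end{equation}

Suppose first that all minor blocks lie in a block $A_i$ whose row of $(d_{ij})$ is zero. Then $F(\eta)=F(\xi)$. For any minor block $B$, \eqref{chain} gives $\Delta(\eta)\ge\log(|A_i|/|B|)$. So $\pi(\theta)\le1/|A_i|$, and \eqref{weight} is negative. Discard these $\eta$, and let $\Theta$ be the non-random set of all $\theta$ that arise from some remaining $\eta$ and some typical matrix.

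\emph{The total weight is small.} Fix a remaining $\eta$ and a minor block $B\subseteq A_i$ for which $\mu=\sum_jd_{ij}|A_j|$ is positive, and hence of order $n$. At most $m$ cells involve $B$, and all are minor. The sum of their counts, with the inner cell of $B$ taken twice, is $\sum_{v\in B}\sum_wX_{vw}$. By (T2) it lies within $k|B|n^{2/3}$ of $|B|\mu$. So one of these counts satisfies $e_c\ge|B|\mu/(4m)$. Given which cell this is, and given all other minor counts, $e_c$ has $O(|B|n^{2/3})$ possible values. The sum of $1/(1+e_c)$ over them is $O(n^{-1/3})$. Summing over each other minor count contributes a harmonic sum $O(\log n)$.

Next sum over $\eta$. The sizes of the minor blocks in each $A_i$ determine the major sizes, and they are realized by at most $e^{\Delta(\eta)}$ refinements. Each minor size again contributes a harmonic sum. Thus
\begin{equation}\label{total}
\sum_{\theta\in\Theta}\pi(\theta)\le n^{-1/3+o(1)}.
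\end{equation}

\emph{The gain is bounded by a likelihood ratio.} Let $P$ be the law of $X$. For $\theta\in\Theta$, let $Q_\theta$ be the law with independent entries, of the same family, whose mean $y_c$ on a cell $c$ of $\eta$ is defined as follows. If $c$ is minor, $y_c=e_c/|c|$, with $e_c$ read from $\theta$. If $c$ is the major cell in a cell $C$ of $\xi$, then
\[
|c|\,y_c=d_C|C|-\sum_{c'\subseteq C,\ c'\text{ minor}}e_{c'}.
\]
Take a typical $X$ that gives rise to $\theta$. On minor cells, and on major cells with degenerate $d_C$, we have $y_c=x_c$. On the other major cells,
\[
x_c-y_c=\frac{e_C-d_C|C|}{|c|}=O\Bigl(\frac{\log\log n}{n}\Bigr),\qquad x_c=d_C+o(1).
\]
Hence all $y_c$ are admissible means, and Taylor's formula gives $\sum_c|c|D(x_c\|y_c)=O((\log\log n)^2)$. Up to one common term depending only on $X$, the quantities $-\log Q_\theta(X)$ and $-\log P(X)$ equal $F(\eta)+\sum_c|c|D(x_c\|y_c)$ and $F(\xi)+\sum_CW_C$, respectively. Since $W_C\ge0$, \eqref{weight} yields
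\[
L(\xi)-L(\eta)\le\log\frac{\pi(\theta)Q_\theta(X)}{P(X)}+o(\log n).
\]
So if $X$ is typical and $L(\eta)\le L(\xi)$ for some remaining $\eta$, the variable $Z=\sum_{\theta\in\Theta}\pi(\theta)Q_\theta(X)/P(X)$ is at least $n^{-1/4}$. But $\mathbb EZ\le n^{-1/3+o(1)}$ by \eqref{total}, so this event has probability $o(1)$.
\end{proof}

\appendix
\section{The Chernoff bound and three elementary facts}\label{appsec}

In the Poissonian model, $D(x\|y)=D_P(x\|y)=x\log(x/y)-x+y$. In the binary model, $D(x\|y)=D_P(x\|y)+D_P(1-x\|1-y)$. As usual, $D_P(0\|y)=y$, and $D_P(x\|0)=\infty$ for $x>0$.

\begin{lem}
The following hold in both models.
\begin{enumerate}
\item For all means $x$ and $y$,
\begin{equation}\label{hellinger}
D(x\|y)\ge(\sqrt x-\sqrt y)^2.
\end{equation}
\item If a set $C$ of pairs is partitioned into non-empty sets $c$, and $D(x_C\|y)<\infty$, then
\begin{equation}\label{split}
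|C|h(x_C)-\sum_c|c|h(x_c)=\sum_c|c|D(x_c\|y)-|C|D(x_C\|y).
\end{equation}
\item If the entries on a non-empty set $c$ of pairs all have mean $d$, then for $t\ge0$,
\begin{equation}\label{chernoff}
P\bigl(|c|D(x_c\|d)\ge t\bigr)\le2e^{-t}.
\end{equation}
\item For positive integers $b_1,\dots,b_r$ with sum $a$,
\begin{equation}\label{multi}
\frac{a!}{b_1!\cdots b_r!}\le\exp\Bigl(\sum_ib_i\log\frac a{b_i}\Bigr).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
1. For $x,y>0$, the inequality $\log u\ge1-1/u$ with $u=\sqrt{x/y}$ gives $x\log(x/y)\ge2x-2\sqrt{xy}$. This proves the bound for $D_P$, the cases with $xy=0$ being immediate. The additional binary term is non-negative by the same bound.

2. If $y$ is not degenerate, then $x\mapsto h(x)+D(x\|y)$ is affine, and $x_C$ is the average of the $x_c$ with weights $|c|/|C|$. If $y$ is degenerate, finiteness forces $x_C=y$. Then every $x_c$ equals $y$ and both sides vanish.

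3. The Chernoff bound for Bernoulli and Poisson variables \cite[Section 2.2]{BLM} states that $P(x_c\ge a)\le e^{-|c|D(a\|d)}$ for $a\ge d$, and that $P(x_c\le a)$ obeys the same bound for $a\le d$. On each side of $d$, apply it to the nearest possible value $a$ of $x_c$ with $|c|D(a\|d)\ge t$, if there is one.

4. The multinomial probability $\frac{a!}{b_1!\cdots b_r!}\prod_i(b_i/a)^{b_i}$ is at most $1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.

\bibitem{BC} P. J. Bickel and A. Chen. A nonparametric view of network models and Newman--Girvan and other modularities. \emph{Proc. Natl. Acad. Sci. USA} 106, 2009.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

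\bibitem{CL} A. Cerqueira and F. Leonardi. Optimal recovery by maximum and integrated conditional likelihood in the general stochastic block model. arXiv:2311.10153, 2023.

\bibitem{CLM} A. Cerqueira, F. Leonardi and C. Matias. Sharp penalization for stochastic block model order estimation. arXiv:2612.10641, 2026.

\bibitem{CWA} D. S. Choi, P. J. Wolfe and E. M. Airoldi. Stochastic blockmodels with a growing number of classes. \emph{Biometrika} 99, 2012.

\bibitem{grunwald} P. D. Gr\"unwald. \emph{The Minimum Description Length Principle}. MIT Press, 2007.

\bibitem{LR} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 2015.

\bibitem{NRB} I. Norros, H. Reittu and F. Bazs\'o. On model selection for dense stochastic block models. \emph{Adv. Appl. Probab.} 54, 2022.

\bibitem{RBN} H. Reittu, F. Bazs\'o and I. Norros. Regular Decomposition: an information and graph theoretic approach to stochastic block models. arXiv:1704.07114, 2017. We follow the version in which the main result is Theorem 4.1.

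\bibitem{RCY} K. Rohe, S. Chatterjee and B. Yu. Spectral clustering and the high-dimensional stochastic blockmodel. \emph{Ann. Statist.} 39, 2011.

\bibitem{WB} Y. X. R. Wang and P. J. Bickel. Likelihood-based model selection for stochastic block models. \emph{Ann. Statist.} 45, 2017.

\end{thebibliography}

\end{document}
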